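# Optimal Rates of the Bayesian False Non-discovery Rate for Interval Hypotheses Under α-Control, Dependence and Possible Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the expected false non-discovery rate can vanish with the sample size $n$ when the posterior or the frequentist false discovery rate, ordinary or modified by fixed groups, is held below $\alpha$. We consider interval hypotheses on a compact box, with the parameter drawn from a density bounded above and below. The data may be dependent and the model misspecified, provided that the posterior contracts at the parametric rate with Gaussian tails and a local chi-square bound holds.

For a fixed number $m$ of hypotheses, and given any increasing event about the set of signals, the optimal order is $n^{-\kappa/2}$, where $\kappa$ is a partial domination number of the groups. For the ordinary false discovery rate and $s\ge1$ signals, $\kappa=\lfloor\alpha s\rfloor+1$. The lower bound applies to all procedures, and a single randomized procedure attains it. The non-marginal procedure of Chandra and Bhattacharya cannot beat $n^{-1/2}$ under any tuning, unless all its groups are singletons. When $m\to\infty$ and $m=o(n)$, with a positive proportion of signals and bounded overlap of the groups, we find the logarithm of the optimal rate to first order. For blocks of size $g$ and a guaranteed signal proportion below $1-\alpha$, it has a phase transition at $m=n^{\alpha/g}$.

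**MSC 2010 subject classifications:** Primary 62F05, 62F15; secondary 62C10, 62J15.

**Keywords:** Bayesian multiple testing, Dependence, False non-discovery rate, Lower bound, Misspecified model, Partial domination.

## 1 Introduction

Control of the false discovery rate ($FDR$), introduced by Benjamini and Hochberg (1995), tolerates some false rejections so that fewer signals are missed. Genovese and Wasserman (2002) measured the missed signals by the false non-discovery rate ($FNR$), and asked how small it can be at a given $FDR$. Bayesian methods usually impose the constraint conditionally on the data (Newton et al., 2004; Müller et al., 2004; Sarkar et al., 2008).

Much is known about this question when the null and alternative densities are fixed. Sun and Cai (2007) and Heller and Rosset (2021) described optimal rules in the two-group model, and Nie and Wu (2023) found the limiting trade-off as the number of hypotheses grows. Lin and Tokdar (2026) characterized the most powerful rules that control the posterior and the frequentist $FDR$ together. For sparse signals of a prescribed strength, rates were obtained by Rabinovich et al. (2020). With a continuous prior, on the other hand, signals can be arbitrarily weak. In that setting DasGupta and Zhang (2006) showed that a regular one-sided test of fixed level has Bayesian error rates of order $n^{-1/2}$.

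Our starting point is Chandra and Bhattacharya (2016), henceforth CB, who studied growing samples under dependence and misspecification. They proved that, for a fixed true process, the posterior $FNR$ vanishes exponentially almost surely. For its expectation, $pBFNR$, they proved convergence to zero without a rate, as does their high-dimensional sequel (Chandra and Bhattacharya, 2020). They also suggested that holding the type-I error at a positive level $\alpha$ is likely to make $pBFNR$ converge faster.

In this article we find the largest speed-up that $\alpha$-control permits, when the expectation is taken under the marginal law of the data and the parameter has a continuous distribution. Under posterior or frequentist control with fixed $m$, the gain is a power of $n$ determined by the groups. The non-marginal procedure, with any non-singleton group, obtains none of it.

Two ideas in the proofs come from earlier work. That confident rejections can pay for doubtful ones was observed by Finner and Roters (2001), and it underlies the augmentation procedures of van der Laan et al. (2004). Our lower bounds use a change of measure in the manner of Le Cam. The contrast between pointwise and average constraints is also familiar in set-valued classification (Chzhen et al., 2021). To our knowledge, the rates below and their optimality are new.

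### 1.1 The non-marginal procedure and its error measure

Write $[m]=\{1,\ldots,m\}$. Let $S(\theta)\subseteq[m]$ be the set of false null hypotheses, or *signals*, at the parameter $\theta$. A procedure returns a possibly randomized rejection set $R$ from the data $X_n$. We denote the analyst's posterior by $\Pi(\cdot\mid X_n)$.

Each hypothesis $i$ has a non-random group $G_i\subseteq[m]$ containing $i$. Following Chandra and Bhattacharya (2019), a rejection of $i$ is a true positive only when every decision in $G_i$ is correct. For $D\subseteq[m]$ put
$$N_R(D)=\{i\in R:\ G_i\cap D\ne\emptyset\}.$$
The number of true positives and the modified false discovery proportion are
$$TP(S,R)=|R|-|N_R(R\triangle S)|,\qquad \ell(S,R)=\frac{|N_R(R\triangle S)|}{|R|\vee1}.$$
For singleton groups, $\ell$ is the ordinary false discovery proportion. The non-marginal procedure (NMD) with penalty $\beta$ returns a maximizer of
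$$f_\beta(R)=\int TP(S(\theta'),R)\,\Pi(d\theta'\mid X_n)-\beta|R|.$$
The posterior error measure $mFDR_{X_n}$ of a procedure is $\int\ell(S(\theta'),R)\,\Pi(d\theta'\mid X_n)$, averaged over any randomization.

### 1.2 Versions of α-control

**Definition 1.** Fix $\alpha\in(0,1)$. A procedure has

- *posterior control* if $mFDR_{X_n}\le\alpha$ for all data;
- *frequentist control* if $E_\theta\,\ell(S(\theta),R)\le\alpha$ for all $\theta$;
- *average control* if $E[\ell(S(\theta),R)\mid R\neq\emptyset]\le\alpha$ under the joint law of $\theta$ and the data.

Posterior control is the version that CB recommend. In a correctly specified model, average control bounds their $mpBFDR$.

In Section 2 we obtain the optimal order under posterior or frequentist control for fixed $m$. In Section 3 we compare existing procedures with this bound and discuss average control. Section 4 lets $m$ grow with $n$. In Section 5 we verify our assumptions for correlated Gaussian estimates and for autoregression with covariates, allowing misspecification in both. Section 6 concludes. Proofs are in the Supplementary Material.

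## 2 The optimal rate for a fixed number of hypotheses

### 2.1 Preliminaries and assumptions

Let $\Theta=I^m$, where $I$ is a compact interval containing $[-a,1]$ and $a\ge2$. We test
$$H_{0i}:\theta_i\in[-a,0]\quad\text{versus}\quad H_{1i}:\theta_i\notin[-a,0].$$
An affine map brings any non-degenerate, proper, closed subinterval of a compact interval to this form. Thus one-sided hypotheses and neighbourhoods of zero are both covered.

Put $u(x)=\max(x,-a-x)$. This function is 1-Lipschitz and equals $x$ on $[-1,1]$, and $S(\theta)=\{i:u(\theta_i)>0\}$.

The parameter is drawn from a law $\pi$, and the data from $P_\theta=P_{\theta,n}$. The posterior $\Pi$ can be any Markov kernel into $\Theta$, so it may be computed from a wrong likelihood and a wrong prior. We call the model *correctly specified* if $\Pi$ is the conditional law of $\theta$ given $X_n$.

Let $\|\cdot\|$ be the Euclidean norm. Throughout Sections 2–4 we assume the following for all large $n$, with a constant $K\ge\max(3,|I|)$ that does not change with $n$.

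**(M1)** The density of $\pi$ lies between $K^{-m}$ and $K^m$.

**(M2)** For every $\theta\in\Theta$,
$$E_\theta\int\exp\big(n\|\theta'-\theta\|^2/K\big)\,\Pi(d\theta'\mid X_n)\le K^m.$$

**(M3)** If $\|\theta-\theta'\|_\infty\le1/K$, then $P_\theta\ll P_{\theta'}$ and
$$E_{\theta'}(dP_\theta/dP_{\theta'})^2\le\exp\big(Kn\|\theta-\theta'\|^2\big).$$

Condition (M2) says that the posterior concentrates at $\theta$ at the parametric rate. Under misspecification, $\theta$ is therefore the pseudo-true parameter. Condition (M3) says that parameters within $n^{-1/2}$ of each other cannot be reliably distinguished. No independence is assumed.

### 2.2 Some requisite notation

For a nonempty family $\mathcal T$ of subsets of $[m]$, define
$$BFNR(\mathcal T)=E\left[\frac{|S(\theta)\setminus R|}{(m-|R|)\vee1}\ \middle|\ S(\theta)\in\mathcal T\right].$$
The expectation is under the true joint law. Taking $\mathcal T=\{T\}$ fixes the true decision configuration. If $\mathcal T$ contains all subsets and the model is correctly specified, then CB's $pBFNR$ equals $BFNR(\mathcal T)/P(R\ne[m])$.

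We call a nonempty family *increasing* if it is closed under taking supersets. The main example is $\mathcal T_s=\{T:|T|\ge s\}$.

**Definition 2.** For nonempty $T\subseteq[m]$, let
$$\kappa(T)=\min\{|D|:\ D\subseteq T,\ |N_T(D)|>\alpha|T|\}.$$
For increasing $\mathcal T$, let $\kappa(\mathcal T)$ be the minimum of $\kappa(T)$ over nonempty $T\in\mathcal T$.

Thus $\kappa(T)$ is the least number of errors that spoil more than a fraction $\alpha$ of the rejections in $T$. For symmetric groups it is, apart from the strict inequality, the partial domination number of Case et al. (2017) for the graph induced on $T$.

### 2.3 A procedure with both kinds of control

Say that $R$ *covers* $\theta$ if $S(\theta)\subseteq R$ and $\ell(S(\theta),R)\le\alpha$. Let $\tau_R(\theta)$ be the distance from $\theta$ to the nonempty set of points of $\Theta$ not covered by $R$. Put $\tau=\max_R\tau_R$.

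**Definition 3.** Let $\hat\theta$ be the mean of $\Pi(\cdot\mid X_n)$, and let $R^*$ maximize $\tau_R(\hat\theta)$, with ties broken in a fixed order. Put
$$\Lambda=4K^{2m}/\alpha,\qquad L^*=\int\ell(S(\theta'),R^*)\,\Pi(d\theta'\mid X_n),$$
$$p_1=\Big(1-\Lambda e^{-n\tau(\hat\theta)^2/(8K)}\Big)_+,\qquad p_2=\frac{\alpha}{L^*\vee\alpha}.$$
The *covering procedure* returns $R^*$ with probability $p_1p_2$, and $\emptyset$ otherwise.

The procedure chooses the rejection set that remains acceptable on the largest ball around the estimate. It uses $K$ but not $\mathcal T$. Its purpose is to show that the lower bound is attained, and we make no claim about its computational cost.

### 2.4 Matching lower and upper bounds

**Theorem 4.** *Assume (M1)–(M3), with $m$ fixed. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(i) Every procedure with posterior control or with frequentist control satisfies*
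$$BFNR(\{T\})\ge c\,n^{-\kappa(T)/2}\quad\text{and}\quad BFNR(\mathcal T)\ge c\,n^{-\kappa(\mathcal T)/2}$$
*for every nonempty $T$ and every increasing $\mathcal T$.*

*(ii) The covering procedure has both kinds of control, and for every increasing $\mathcal T$ it satisfies*
$$BFNR(\mathcal T)\le C\,n^{-\kappa(\mathcal T)/2}.$$

Posterior and frequentist control therefore have the same optimal order, and imposing both costs only a constant factor.

The exponent has a simple explanation. A hypothesis is in doubt when its parameter is within about $n^{-1/2}$ of the boundary. All doubtful hypotheses can be rejected, unless together they could spoil more than a fraction $\alpha$ of the rejections. This takes $\kappa$ of them, an event with probability of order $n^{-\kappa/2}$. A fixed $\theta$ off the boundaries eventually leaves this event, so the theorem is consistent with CB's almost sure exponential rates.

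**Corollary 5.** *In the setting of Theorem 4, let $1\le s\le m$.*

*(i) For the ordinary $FDR$, the optimal order given any true configuration with $s$ signals is $n^{-(\lfloor\alpha s\rfloor+1)/2}$.*

*(ii) If the groups are the blocks of a partition of $[m]$ into sets of size $g$, the optimal order of $BFNR(\mathcal T_s)$ is $n^{-(\lfloor\alpha s/g\rfloor+1)/2}$.*

**Remark 6.** CB show that the choice of groups does not affect consistency. It does affect the best possible rate. Suppose that at least a fraction $\alpha$ of the pairs $\{i,j\}$ are joined, meaning that $i\in G_j$ and $j\in G_i$. Then some $j$ belongs to at least $1+\alpha(m-1)>\alpha m$ groups. Take $D=\{j\}$, and let $T\ni j$ have size $s$ and contain as many $i$ with $j\in G_i$ as possible. This gives $\kappa(\mathcal T_s)=1$ for every $s\ge1$. CB's recipe joins the most correlated five per cent of pairs. With that many pairs joined, no procedure with $mFDR_{X_n}\le0.05$ beats $n^{-1/2}$, however many signals there are.

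## 3 Convergence rates of existing procedures

### 3.1 The non-marginal procedure

**Theorem 7.** *Assume (M1)–(M3), with $m$ fixed.*

*(i) Let $\mathcal T$ have a member containing distinct $i,j$ with $j\in G_i$. There is $c>0$ such that, for all large $n$, NMD satisfies $BFNR(\mathcal T)\ge c\,n^{-1/2}$ for every choice of $\beta\in[0,1]$. The choice may depend on $n$ and on the data.*

*(ii) For fixed $\beta\in(0,1)$, NMD satisfies $P(R\ne S(\theta))=O(n^{-1/2})$. Hence $BFNR(\mathcal T)=O(n^{-1/2})$ for every nonempty $\mathcal T$.*

If some group is not a singleton, part (i) applies to every increasing family, since such a family contains $[m]$. In a correctly specified model, $pBFNR$ is then of order $n^{-1/2}$ for fixed $\beta$, and no tuning of $\beta$ lowers this order. This answers CB's suggestion negatively for NMD in the present setting.

The cause is that NMD will not reject a probable null hypothesis that lies in the group of a clear signal, because doing so forfeits a true positive.

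### 3.2 Marginal procedures

Let $v_i=\Pi(i\in S(\theta')\mid X_n)$. The usual *posterior step-up rule* orders the $v_i$ decreasingly, and rejects the longest initial segment on which the average of $1-v_i$ is at most $\alpha$.

**Theorem 8.** *Assume (M1)–(M3), with $m$ fixed, singleton groups and a correctly specified model. If $1\le s\le m$ and $\alpha s$ is not an integer, the posterior step-up rule attains the optimal order:*
$$BFNR(\mathcal T_s)=O\big(n^{-(\lfloor\alpha s\rfloor+1)/2}\big).$$

For instance, take $\alpha=0.05$, $s=110$ and $m$ even. The step-up rule has order $n^{-3}$ under ordinary posterior control. With groups formed by disjoint pairs, the optimal order under control of $mFDR_{X_n}$ is $n^{-3/2}$. With those groups NMD has order at best $n^{-1/2}$, whichever error measure is used to tune it.

**Remark 9.** The Benjamini–Hochberg procedure never rejects a hypothesis whose $p$-value exceeds $\alpha$. With valid $p$-values it therefore accepts each true null with probability at least $1-\alpha$. Lemma S1, with $|A|=1$, $B=\emptyset$ and $t=r=n^{-1/2}$, gives $BFNR(\{T\})\ge c\,n^{-1/2}$ for every nonempty $T$. For fixed $m$, it thus misses the optimal frequentist order whenever $|T|\ge1/\alpha$.

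### 3.3 Average control

The polynomial lower bound disappears if the type-I error is controlled only on average.

**Proposition 10.** *Assume (M1)–(M2), with $m$ fixed. For sufficiently small $\varepsilon>0$ and all large $n$, the rule $R=\{i:u(\hat\theta_i)>-\varepsilon\}$ has average control, and $BFNR(\mathcal T)\le K^me^{-n\varepsilon^2/K}$ for every nonempty $\mathcal T$.*

Requiring control conditionally on the data therefore turns an exponentially small type-II error into a polynomially small one.

## 4 The optimal rate when the number of hypotheses grows

For large $m$, weak signals and nearly false null hypotheses contribute differently. This leads to a weighted version of $\kappa$.

**Definition 11.** An *obstruction* is a triple $(S,A,B)$ with $A\subseteq S\subseteq[m]$ and $B\subseteq[m]\setminus S$, such that
$$|N_{S\cup B}(A\cup B)|>\alpha|S\cup B|.$$
Let $W(\mathcal T)$ be the minimum of $|A|\log n+|B|\log(n/m)$ over obstructions with $S\in\mathcal T$.

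The groups and the family may now vary with $n$. For constants $g\ge1$ and $p>0$, we assume the following.

**(H1)** $m\to\infty$ and $m/n\to0$.

**(H2)** Each index belongs to at most $g$ groups.

**(H3)** $\mathcal T$ is increasing, and all its members have at least $pm$ elements.

**Theorem 12.** *Assume (M1)–(M3) and (H1)–(H3). The infimum of $BFNR(\mathcal T)$ over procedures with posterior control is*
$$\exp\{-(1+o(1))\,W(\mathcal T)/2\}.$$
*The same holds for frequentist control. The covering procedure attains this rate.*

**Corollary 13.** *Assume (M1)–(M3) and (H1). Let the groups be the blocks of a partition into sets of fixed size $g$, and let $s/m$ converge to a limit in $(0,1-\alpha)$. Under posterior or frequentist control,*
$$-\log\inf BFNR(\mathcal T_s)\ \sim\ \frac{\alpha s}{2}\,\min\left\{\frac{\log n}{g},\ \frac{\log(n/m)}{g-\alpha}\right\}.$$

The two terms cross at $m=n^{\alpha/g}$, which is $n^\alpha$ for the ordinary $FDR$. Below this point, the rate is set by many weak signals that all look like nulls. Above it, the rate is set by many true nulls within about $\sqrt{m/n}$ of the boundary. These use up the error budget, and a single signal that falls among them is lost.

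## 5 Illustration in dependent and misspecified models

**Correlated Gaussian estimates.** Let $X_n\sim N_m(\theta,\Sigma/n)$, while the analyst uses the likelihood $N_m(\theta,\Gamma/n)$. Suppose that the eigenvalues of $\Sigma$ and $\Gamma$ lie in $[\gamma,1/\gamma]$ for a fixed $\gamma\in(0,1]$. Let $\pi$ and the analyst's prior both satisfy (M1) with a fixed constant. The dimension $m$ is arbitrary.

**Autoregression with time-varying covariates.** Let $m$ be fixed, and let
$$x_t=\rho x_{t-1}+z_t^\top\theta+\epsilon_t,\qquad x_0=0.$$
Here the $z_t\sim N_m(0,\Phi)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent, and $\Phi$ is positive definite. The data are $(x_t,z_t)_{t\le n}$. The law $\pi$ satisfies (M1). The pair $(\rho,\sigma)$ is independent of $\theta$, with any law on $[-\bar\rho,\bar\rho]\times[\sigma_1,\sigma_2]$, where $0<\bar\rho<1$ and $\sigma_1>0$.

The analyst puts independent priors on these ranges, with densities for $\theta$ and $\rho$ bounded above and away from zero. The analyst either fits the full model or omits the autoregressive term. The second choice is the misspecification that CB examine by simulation.

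**Theorem 14.** *Both models satisfy (M1)–(M3) for large $n$. In the first, $K$ can be chosen independently of $m$.*

## 6 Summary and conclusion

Under (M1)–(M3) and for fixed $m$, posterior or frequentist $\alpha$-control allows an expected $FNR$ of order $n^{-\kappa/2}$ and no smaller. Dependence in the data and misspecification of the model affect only the constants, whereas the groups in the error measure affect the exponent. The non-marginal procedure with a non-singleton group cannot beat $n^{-1/2}$. Under (H1)–(H3), a weighted domination number replaces $\kappa$.

These are statements about orders of convergence. The constants can be large, so the results do not rank procedures at a particular sample size. Point nulls with positive prior mass and unbounded parameter spaces are outside our assumptions. Theorem 12 also leaves open the sparse case, and the case in which $m$ is comparable to $n$.

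# Supplementary Material

## S-1 Basic inequalities and two lemmas for lower bounds

By (M2) and the inequalities of Markov and Jensen, for $t\ge0$,
$$E_\theta\Pi(\|\theta'-\theta\|\ge t\mid X_n)\le K^me^{-nt^2/K},\qquad P_\theta(\|\hat\theta-\theta\|\ge t)\le K^me^{-nt^2/K}.\tag{S-1}$$
Let $F$ be an event depending on the data and on any randomization. If $\|\theta-\theta'\|_\infty\le1/K$, then (M3) and the Cauchy–Schwarz inequality give
$$P_{\theta'}(F)\ge P_\theta(F)^2e^{-Kn\|\theta-\theta'\|^2}.\tag{S-2}$$

Put $q(\theta)=1\{S(\theta)\in\mathcal T\}P_\theta(S(\theta)\not\subseteq R)$. A nonzero false non-discovery proportion lies in $[1/m,1]$. Each configuration occupies volume at least one, so it has probability at least $K^{-m}$. Hence
$$\frac{K^{-m}}m\int_\Theta q(\theta)\,d\theta\le BFNR(\mathcal T)\le K^{2m}\int_\Theta q(\theta)\,d\theta.\tag{S-3}$$
Since $u$ has two linear pieces with slopes $\pm1$,
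$$\int_Ie^{-\lambda u(x)^2}dx\le4\lambda^{-1/2}\qquad(\lambda>0).\tag{S-4}$$
Finally, if $S_0\subseteq R$, then $TP(S_0,R)$ counts those $i\in S_0$ whose group avoids $R\setminus S_0$. Consequently
$$TP(S_0,R)\le TP(S_0,T)\qquad\text{whenever }S_0\subseteq T\subseteq R.\tag{S-5}$$

Let $A\subseteq S$, $B\subseteq[m]\setminus S$ and $0<t\le r\le1/(3K)$. Define the box $Q=Q(S,A,B;t,r)$ by
$$\theta_i\in\begin{cases}[-2t,-t],&i\in A,\\ [-2r,-r],&i\in B,\\ [1/2,1],&i\in S\setminus A,\\ [-1,-1/2],&\text{otherwise.}\end{cases}$$
On $Q$ we have $S(\theta)=S\setminus A$, and $|u(\theta_i)|\ge t$ for all $i$.

**Lemma S1.** *Suppose that $\mathcal T$ contains $S$, and contains $S\cup\{j\}$ for every $j\in B$. If $P_\theta(S\cup B\not\subseteq R)\ge\eta>0$ for all $\theta\in Q$, then*
$$BFNR(\mathcal T)\ge\frac{\eta^2}{m^4(2K)^m}\,t^{|A|}r^{|B|}\exp\{-9Kn(|A|t^2+r^2)\}.$$

**Proof.** For $\theta\in Q$ and $j\in S\cup B$, form $\theta^j$ by adding $3t$ to each coordinate in $A$ and, if $j\in B$, adding $3r$ to coordinate $j$. Then $\theta^j\in\Theta$ and $S(\theta^j)=S\cup\{j\}\in\mathcal T$.

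For each $\theta\in Q$, some $j\in S\cup B$ has $P_\theta(j\notin R)\ge\eta/m$. By (S-2),
$$\sum_{j\in S\cup B}q(\theta^j)\ge(\eta/m)^2\exp\{-9Kn(|A|t^2+r^2)\}.$$
Integrate over $Q$, whose volume is at least $2^{-m}t^{|A|}r^{|B|}$. Each map $\theta\mapsto\theta^j$ is a translation, so the left side integrates to at most $m\int_\Theta q$. Now apply (S-3). ∎

**Lemma S2.** *Let $\nu\ge0$ be an integer and let $\delta>0$. Suppose that*
$$\ell(S',R)\ge\alpha+\delta\quad\text{whenever }R\supseteq S\cup B\text{ and }|S'\triangle(S\setminus A)|\le\nu.$$
*Put $r^2=K\log(4K^m/\delta)/n$ and $t=r/\sqrt{\nu+1}$, and assume $r\le1/(3K)$. Then every procedure with posterior or frequentist control satisfies $P_\theta(S\cup B\not\subseteq R)\ge\delta/4$ on $Q$.*

**Proof.** Note that $\alpha+\delta\le1$, and fix $\theta\in Q$. Frequentist control gives
$$P_\theta(R\supseteq S\cup B)\le\frac{\alpha}{\alpha+\delta}\le1-\delta.$$

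Now assume posterior control. A coordinate must move by at least $t$ to change its status. So $\|\theta'-\theta\|<r$ implies $|S(\theta')\triangle(S\setminus A)|\le\nu$. By (S-1) and Markov's inequality, with $P_\theta$-probability at least $1/2$,
$$\Pi(\|\theta'-\theta\|\ge r\mid X_n)\le\delta/2.$$
For such data, every $R\supseteq S\cup B$ has posterior expected loss at least $(1-\delta/2)(\alpha+\delta)\ge\alpha+\delta/2$. The procedure therefore returns such a set with conditional probability at most $\alpha/(\alpha+\delta/2)\le1-\delta/2$. ∎

## S-2 Additional results to Section 2 and proofs

**Lemma S3.** *Under (M1)–(M2), the covering procedure has posterior and frequentist control. For every nonempty $\mathcal T$,*
$$BFNR(\mathcal T)\le C_0^m\,e^{-W(\mathcal T)/2},$$
*where $C_0$ depends only on $K$ and $\alpha$.*

**Proof.** Posterior control holds because $p_1p_2L^*\le\alpha$.

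Fix $\theta$, and write $Z=\|\hat\theta-\theta\|$, $\tau=\tau(\theta)$ and $\hat\tau=\tau(\hat\theta)$. A maximum of distance functions is 1-Lipschitz, so $|\hat\tau-\tau|\le Z$. The set $R^*$ covers every $\theta'\in\Theta$ with $\|\theta'-\hat\theta\|<\hat\tau$.

*Step 1: frequentist control.* We have
$$E_\theta\ell(S(\theta),R)\le\alpha E_\theta p_1+P_\theta(p_1>0,\ Z\ge\hat\tau).$$
On the last event, $Z\ge\tau/2$ and $nZ^2/K>8\log\Lambda$. By (S-1), its probability is at most
$$\min\{K^m\Lambda^{-8},K^me^{-n\tau^2/(4K)}\}\le\min\{\alpha/2,K^me^{-n\tau^2/(4K)}\}=:\xi.$$
Also by (S-1), $nZ^2/K\le\log(2K^m)$ with probability at least $1/2$. Since $\hat\tau^2\le2\tau^2+2Z^2$, on this event
$$1-p_1\ge\min\Big\{1,\frac{\Lambda}{2K^m}e^{-n\tau^2/(4K)}\Big\}=\frac{2\xi}\alpha.$$
Thus $\alpha E_\theta p_1\le\alpha-\xi$, which proves frequentist control.

*Step 2: the probability of missing a signal.* If $Z<\tau/4$, then $\hat\tau>3\tau/4$, and $R^*$ covers every $\theta'$ with $\|\theta'-\theta\|<\tau/2$. In particular $S(\theta)\subseteq R^*$, and
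$$1-p_1\le\Lambda e^{-n\tau^2/(16K)},\qquad1-p_2\le\frac{(L^*-\alpha)_+}{\alpha}\le\frac{\Pi(\|\theta'-\theta\|\ge\tau/2\mid X_n)}\alpha.$$
Adding $P_\theta(Z\ge\tau/4)$ and using (S-1), we obtain
$$P_\theta(S(\theta)\not\subseteq R)\le(K^m+\Lambda+K^m/\alpha)e^{-n\tau^2/(16K)}\le2\Lambda e^{-n\tau^2/(16K)}.\tag{S-6}$$

*Step 3: a lower bound on $\tau$.* Let $S=S(\theta)$ and $u_i=u(\theta_i)$. Define
$$d=\min\max\{\|u_A\|,\|u_B\|_\infty\},$$
where the minimum is over obstructions $(S,A,B)$ with this $S$, and empty vectors have norm zero. The triple $(S,S,[m]\setminus S)$ is always an obstruction. We claim that $\tau\ge d$.

Assume $d>0$ and put $R_0=\{i:u_i>-d\}$. Let $\|\theta'-\theta\|<d$ and $S'=S(\theta')$. Since $u$ is 1-Lipschitz, $S\cup S'\subseteq R_0$. Put $A=S\setminus S'$ and $B=R_0\setminus S$.

For $i\in A$ we have $0<u_i\le|\theta_i-\theta_i'|$, so $\|u_A\|<d$. For $i\in B$ we have $-d<u_i\le0$. Hence $(S,A,B)$ is not an obstruction. As $S\cup B=R_0$ and $R_0\triangle S'\subseteq A\cup B$, it follows that $\ell(S',R_0)\le\alpha$. So $R_0$ covers $\theta'$, and the claim holds.

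*Step 4: integration.* Since $\|u_B\|_\infty^2\ge\|u_B\|^2/m$, Step 3 gives
$$e^{-n\tau^2/(16K)}\le\sum_{A,B}\exp\Big\{-\frac n{32K}\Big(\|u_A\|^2+\frac{\|u_B\|^2}m\Big)\Big\},$$
the sum being over obstructions $(S,A,B)$. By (S-4) and $|I|\le K$, each term integrates over $\Theta$ to at most $C^mn^{-|A|/2}(m/n)^{|B|/2}$, with $C$ depending only on $K$. There are at most $4^m$ triples $(S,A,B)$. The result follows from (S-3) and (S-6). ∎

**Proof of Theorem 4.** For (i), let $T\in\mathcal T$ be nonempty, where $\mathcal T$ is either $\{T\}$ or an increasing family. Choose $D$ attaining $\kappa(T)$, and put $\delta=|N_T(D)|/|T|-\alpha>0$. By (S-5), for $R\supseteq T$,
$$\ell(T\setminus D,R)\ge1-\frac{TP(T\setminus D,T)}{|T|}=\alpha+\delta.$$
Apply Lemma S2 with $S=T$, $A=D$, $B=\emptyset$ and $\nu=0$. Here $t=r$ is a constant multiple of $n^{-1/2}$. Lemma S1 then gives $BFNR(\mathcal T)\ge c\,n^{-\kappa(T)/2}$. For an increasing family, choose $T$ attaining $\kappa(\mathcal T)$.

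For (ii), let $(S,A,B)$ be an obstruction with $S\in\mathcal T$. Then $S\cup B$ is a nonempty member of $\mathcal T$, so $|A|+|B|\ge\kappa(\mathcal T)$. Hence $W(\mathcal T)\ge\kappa(\mathcal T)\log n-m\log m$, and Lemma S3 applies. ∎

**Proof of Corollary 5.** Label the indices so that the blocks are consecutive, and put $k=\lfloor\alpha s/g\rfloor+1$. Since $|N_T(D)|\le g|D|$, we have $\kappa(\mathcal T_s)\ge k$.

The set $T=[s]$ meets at least $k$ blocks. Let $D$ consist of the first index of each of the first $k$ blocks. Then $|N_T(D)|=\min(gk,s)>\alpha s$. So $\kappa(\mathcal T_s)=k$, which proves (ii).

For (i), take $g=1$. Every $T$ of size $s$ has $\kappa(T)=k$, and $BFNR(\{T\})\le K^mBFNR(\mathcal T_s)$. Both bounds now follow from Theorem 4. ∎

## S-3 Proofs of results in Section 3

**Proof of Theorem 7.** For (i), let $T\in\mathcal T$ contain $i$ and $j$, and put $S_0=T\setminus\{j\}$. For any $R\supseteq T$ we have $TP(S_0,R)\le|S_0|-1$, because the rejection of $j$ spoils $i$. On the other hand, $TP(S_0,S_0)=|S_0|$. With $\varepsilon=\Pi(S(\theta')\ne S_0\mid X_n)$, it follows that for all $\beta\ge0$,
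$$f_\beta(S_0)-f_\beta(R)\ge(1-\varepsilon)-m\varepsilon.$$
So if $\varepsilon<1/(m+1)$, no maximizer of any $f_\beta$ contains $T$.

Choose $t$ with $K^me^{-nt^2/K}=1/(2m+2)$. On $Q(T,\{j\},\emptyset;t,t)$, (S-1) and Markov's inequality give $P_\theta(\varepsilon<1/(m+1))\ge1/2$. Apply Lemma S1 with $\eta=1/2$.

For (ii), put $b=\min(\beta,1-\beta)$ and $U(S,R)=TP(S,R)-\beta|R|$. Since $TP(S,R)\le|S\cap R|$, for $R\ne S$ we have
$$U(S,S)-U(S,R)\ge(1-\beta)|S\setminus R|+\beta|R\setminus S|\ge b.$$
All values of $U$ lie in $[-\beta m,(1-\beta)m]$. Hence NMD returns $S$ whenever $\Pi(S(\theta')\ne S\mid X_n)<b/(m+b)$. If $S(\theta')\ne S(\theta)$, then $\|\theta'-\theta\|\ge\min_i|u(\theta_i)|$. Thus (S-1) gives
$$P_\theta(R\ne S(\theta))\le C\sum_ie^{-nu(\theta_i)^2/K}.$$
Integrate, using (M1) and (S-4). ∎

**Proof of Theorem 8.** Put $k=\lfloor\alpha s\rfloor+1$ and $\Delta=\alpha-(k-1)/s>0$. Let $d(\theta)$ be the $k$-th smallest of the $|u(\theta_i)|$. This is a 1-Lipschitz function. Define
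$$R_0=\{i:u(\hat\theta_i)>-d(\hat\theta)\},\qquad\varepsilon=\Pi(\|\theta'-\hat\theta\|\ge d(\hat\theta)\mid X_n).$$
If $\|\theta'-\hat\theta\|<d(\hat\theta)$, then $S(\theta')\subseteq R_0$. Moreover, every $i\in R_0\setminus S(\theta')$ has $|u(\hat\theta_i)|<d(\hat\theta)$, so there are at most $k-1$ such indices.

Let $R$ be the output of the step-up rule. We bound the posterior probability of $\{|S(\theta')|\ge s,\ S(\theta')\not\subseteq R\}$ in three cases.

- If $|R_0|<s$, it is at most $\varepsilon$.
- If $\varepsilon>\Delta$, it is at most $\varepsilon/\Delta$.
- Otherwise $R_0$ has posterior $FDR$ at most $(k-1)/s+\varepsilon\le\alpha$. So does the initial segment of length $|R_0|$, and hence $|R|\ge|R_0|$. The probability is then at most $\sum_{i\notin R}v_i\le\sum_{i\notin R_0}v_i\le m\varepsilon$.

As the model is correctly specified, $BFNR(\mathcal T_s)\le K^m(m+1/\Delta)E\varepsilon$, and
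$$E\varepsilon=P\big(\|\theta-\hat\theta\|\ge d(\hat\theta)\big)\le P\big(\|\theta-\hat\theta\|\ge d(\theta)/2\big)\le K^{2m}\int_\Theta e^{-nd(\theta)^2/(4K)}d\theta.$$
The integrand is at most $\sum_{|D|=k}\exp\{-n\sum_{i\in D}u(\theta_i)^2/(4Kk)\}$. By (S-4), the integral is $O(n^{-k/2})$. ∎

**Proof of Proposition 10.** If $\|\hat\theta-\theta\|<\varepsilon$, then $S(\theta)\subseteq R$. By (S-1), this proves the bound on $BFNR$ and shows that $P(R\ne\emptyset)\ge K^{-m}-o(1)$.

If in addition $\min_i|u(\theta_i)|>2\varepsilon$, then $R=S(\theta)$. By (M1), $E\ell(S(\theta),R)\le C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon<\alpha K^{-m}/C$. ∎

## S-4 Proofs of results in Section 4

**Proof of Theorem 12.** Write $W=W(\mathcal T)$. By (H2) and (H3), every obstruction with $S\in\mathcal T$ has $g(|A|+|B|)>\alpha pm$. Hence, for large $n$,
$$(\alpha p/g)\,m\log(n/m)\le W\le m\log n.$$
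By (H1), it follows that $m=o(W)$ and $\log n=\log m+\log(n/m)=o(W)$. Lemma S3 now gives the upper bound.

For the lower bound, take an obstruction $(S,A,B)$ attaining $W$. We enlarge $A$ slightly, so that the obstruction survives a few errors of the posterior. Put
$$T=S\cup B,\qquad V=T\setminus N_T(A\cup B),\qquad\nu=\big\lfloor\sqrt{mW}/\log n\big\rfloor.$$
Then $V\subseteq S\setminus A$, $|V|<(1-\alpha)|T|$ and $\nu\le m/\sqrt{\log n}$. Form $A'$ by adding to $A$ any $\min(|V|,g\nu+1)$ elements of $V$. This gives
$$TP(S\setminus A',T)\le(|V|-g\nu-1)_+.$$

By (H2), changing the status of one hypothesis changes $TP$ by at most $g$. Let $R\supseteq T$ and $|S'\triangle(S\setminus A')|\le\nu$. Then (S-5) yields
$$TP(S',R)\le TP(S\setminus A',T)+g\nu\le\max(|V|-1,g\nu)\le(1-\alpha)|T|-1.$$
The last inequality holds for large $n$, because $|T|\ge pm$ and $\nu=o(m)$. Hence $\ell(S',R)\ge\alpha+1/m$.

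Apply Lemma S2 to $(S,A',B)$ with $\delta=1/m$. Its radius satisfies $m\le nr^2\le Cm$, so $r\le1/(3K)$ for large $n$. Also $t^2=r^2/(\nu+1)\ge1/n$ for large $n$. Therefore
$$t^{|A'|}r^{|B|}\ge e^{-W/2}\,n^{-(g\nu+1)/2}=e^{-W/2-o(W)}.$$
Since $|A|\le W/\log n$,
$$n(|A'|t^2+r^2)\le Cm\Big(\frac{W/\log n+g\nu+1}{\nu+1}+1\Big)\le C\big(\sqrt{mW}+(g+1)m\big)=o(W).$$
Lemma S1 with $\eta=1/(4m)$ gives $BFNR(\mathcal T)\ge e^{-W/2-o(W)}$, uniformly over procedures with either kind of control. ∎

**Proof of Corollary 13.** An obstruction with $|S|\ge s$ satisfies $g(|A|+|B|)>\alpha(s+|B|)$. That is, $g|A|+(g-\alpha)|B|>\alpha s$. Consequently
$$W(\mathcal T_s)\ge\alpha s\min\Big\{\frac{\log n}g,\frac{\log(n/m)}{g-\alpha}\Big\}.$$
The proof of Corollary 5 supplies an obstruction with $|S|=s$, $B=\emptyset$ and $|A|=\lfloor\alpha s/g\rfloor+1$. This matches the first term asymptotically.

For the second term, put $k=\lfloor\alpha s/(g-\alpha)\rfloor+1$. For large $n$ we have $gk\le s+k\le m$, because $\lim s/m\in(0,1-\alpha)$. With consecutive blocks, let $B$ contain one index from each of the first $k$ blocks. Take $S=[s+k]\setminus B$ and $A=\emptyset$. Then $|S|=s$ and $|N_{S\cup B}(B)|=gk>\alpha(s+k)$, so this is an obstruction. Now apply Theorem 12. ∎

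## S-5 Additional results to Section 5 and proofs

**Lemma S4.** *Consider a box in $\mathbb R^k$ that contains $0$ and has all sides of length at least $2n^{-1/2}$. Let $\mu$ be the probability measure on it with density proportional to*
$$\psi(h)\exp\{n(h^\top b-h^\top Jh/2)\},$$
*where $J$ is symmetric with eigenvalues in $[\gamma,1/\gamma]$. Then, with $C_\gamma$ depending only on $\gamma$,*
$$\int e^{n\gamma\|h\|^2/8}\mu(dh)\le\frac{\sup\psi}{\inf\psi}\,C_\gamma^k\,e^{2n\|b\|^2/\gamma}.$$

**Proof.** We use $|h^\top b|\le\gamma\|h\|^2/4+\|b\|^2/\gamma$. The unnormalized integral is at most
$$(\sup\psi)\,e^{n\|b\|^2/\gamma}\int_{\mathbb R^k}e^{-n\gamma\|h\|^2/8}dh\le(\sup\psi)\,e^{n\|b\|^2/\gamma}\big(32/(n\gamma)\big)^{k/2}.$$
The box contains a cube of side $n^{-1/2}$ with a vertex at $0$, on which $\|h\|^2\le k/n$. So the normalizing constant is at least $(\inf\psi)\,n^{-k/2}e^{-n\|b\|^2/\gamma-k/\gamma}$. Dividing gives the result. ∎

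**Proof of Theorem 14.** Each of (M1)–(M3) becomes weaker as $K$ increases, so they can be checked separately. Condition (M1) is assumed.

*Correlated Gaussian estimates.* Put $h=\theta'-\theta$. The expectation in (M3) equals $\exp(nh^\top\Sigma^{-1}h)$, so (M3) holds.

The posterior has the form in Lemma S4, with $J=\Gamma^{-1}$ and $b=\Gamma^{-1}(X_n-\theta)$. Raise the bound of that lemma to the power $\gamma^4/8$ and use Jensen's inequality. This gives
$$\int e^{n\gamma^5\|h\|^2/64}\,\Pi(d\theta'\mid X_n)\le C^me^{\gamma^3n\|b\|^2/4}.$$
The vector $\sqrt n\,b$ is centred Gaussian, and its covariance has eigenvalues at most $\gamma^{-3}$. So the right side has expectation at most $C^m2^{m/2}$, which proves (M2).

*Autoregression, condition (M3).* Fix the true $(\rho,\sigma)$. Given the covariates, the variables $x_t-\rho x_{t-1}$ are independent $N(z_t^\top\theta,\sigma^2)$. For small $h$, the expectation in (M3) is therefore
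$$E\exp\Big\{\sigma^{-2}\sum_t(z_t^\top h)^2\Big\}=(1-2h^\top\Phi h/\sigma^2)^{-n/2}\le e^{Cn\|h\|^2}.$$
The bound is uniform in $(\rho,\sigma)$. It survives mixing over $(\rho,\sigma)$, because $(x,y)\mapsto x^2/y$ is jointly convex.

*Autoregression, condition (M2).* Again fix the true $(\rho,\sigma)$. All constants below are uniform in the true parameters. Define
$$(w_t,\zeta_t)=\begin{cases}\big((x_{t-1},z_t^\top)^\top,\ \epsilon_t\big)&\text{for the full model,}\\ \big(z_t,\ \rho x_{t-1}+\epsilon_t\big)&\text{for the reduced model,}\end{cases}$$
and put $J_0=n^{-1}\sum_tw_tw_t^\top$ and $b_0=n^{-1}\sum_tw_t\zeta_t$. Given the analyst's scale parameter $\sigma'$, the posterior of the regression coefficients, centred at their true values, has the form in Lemma S4 with $(J,b)=(J_0,b_0)/\sigma'^2$.

In both cases $Eb_0=0$. The matrix $EJ_0$ is either $\Phi$ or block diagonal with blocks $n^{-1}\sum_tEx_{t-1}^2$ and $\Phi$. For $n\ge2$, its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

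We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $Y$ and a square matrix $M$, it states that, with a universal $c>0$,
$$P\big(|Y^\top MY-EY^\top MY|>y\big)\le2\exp\{-c\min(y^2/\|M\|_F^2,\ y/\|M\|_{\rm op})\}.$$
Because $|\rho|\le\bar\rho<1$ and $\Theta$ is compact, each coordinate sequence of $(w_t,\zeta_t)_{t\le n}$ is the image of one standard Gaussian vector under a linear map of bounded operator norm. Each entry of $nJ_0$ and $nb_0$ is thus a quadratic form with $\|M\|_{\rm op}\le C$ and $\|M\|_F^2\le Cn$. Hence
$$P\big(\|J_0-EJ_0\|_{\rm op}+\|b_0\|>y\big)\le Ce^{-cny^2}\qquad(0\le y\le1).$$

Let $0\le r\le\operatorname{diam}\Theta$, and take $y=\varepsilon r$ with $\varepsilon$ a small constant. Outside the event above, Lemma S4 applies for large $n$, with a single $\gamma$ for all $\sigma'$. Markov's inequality then gives
$$\Pi(\|\theta'-\theta\|\ge r\mid X_n)\le C\exp(Cn\varepsilon^2r^2-n\gamma r^2/8).$$
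For $\varepsilon$ small enough, we conclude that
$$E_\theta\Pi(\|\theta'-\theta\|\ge r\mid X_n)\le C_1e^{-c_1nr^2}.$$
This bound is trivial for $r>\operatorname{diam}\Theta$, and it is preserved by mixing over the true $(\rho,\sigma)$. Integrating the tail gives
$$E_\theta\int e^{c_1n\|\theta'-\theta\|^2/2}\,\Pi(d\theta'\mid X_n)\le1+C_1,$$
which proves (M2). ∎
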